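# In-Order Delivery Delay of Sparse Transport Layer Coding: A log* Law for Memoryless Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coding at the transport layer shortens head-of-line blocking, but a practical sender combines only a few source packets in each transmission. We determine what this restriction costs. We assume a backlogged source, independent erasures with a known fixed probability $\epsilon$, and error-free per-packet acknowledgements that take a large number $T$ of slots. The coded constructions use a field with at least $T^2$ elements.

Suppose each transmission may depend on at most $k$ source packets. At any fixed positive throughput $\rho$ below capacity, the least mean in-order delay over all feedback-adaptive protocols, linear or not, is $(\log^*T-\log^*k)^++O(1)$ round trips. For fixed $r$, the value of $k$ needed to reach $r+o(1)$ round trips is asymptotically $\rho\ln^{(r+1)}T/\ln(1/\epsilon)$. For $k\ge3$, the $\log^*$ law holds uniformly over relative gaps to capacity $T^{-\beta}\le\delta\le1/2$, for any fixed $\beta<1/2$. In the same range, disjoint generations of any fixed size, and linear combinations of two packets, need $\Theta(\log(1/\delta)+\log^*T)$ round trips.

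## I. Introduction

A reliable transport protocol cannot deliver a packet until it has recovered all earlier ones. If the bandwidth-delay product is $T$ packets, each packet waits for the unluckiest of roughly $T$ predecessors. Under selective repeat ARQ (SR-ARQ), that predecessor needs about $\ln T/\ln(1/\epsilon)$ attempts, one per round trip.

Cloud, Leith and Médard [1] proposed to shorten this wait by coding over generations of $k$ packets. They analyzed one such protocol and studied numerically how to choose $k$ and the redundancy. Small values of $k$ are attractive because $k$ bounds the number of packets read, and of coefficients carried, in each transmission. Their work leads to two questions about all protocols. How small can the delay be for a given $k$? And can a small $k$ remain effective when almost no capacity may be wasted?

We answer both for large $T$, under the assumptions in the abstract. Call the number of source packets on which a transmission depends its *degree*. Write $\ln^{(j)}$ for the $j$-fold logarithm, and $\log^*x$ for the number of logarithms needed to bring $x$ to at most 1.

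1. At any fixed positive throughput below capacity, the optimal delay at degree $k$ is $(\log^*T-\log^*k)^++O(1)$ round trips. Generations attain it. The lower bound covers nonlinear protocols and needs only the mean degree to be at most $k$ (Theorems 6 and 7).
2. For $k\ge3$, the same law holds uniformly for gaps to capacity $T^{-\beta}\le\delta\le1/2$, where $\beta<1/2$ is fixed (Theorem 9).
3. In that range, generations of fixed size and linear protocols of degree two need $\Theta(\log(1/\delta)+\log^*T)$ round trips (Theorem 11). At $\delta=T^{-1/3}$, for example, they have the same order of delay as SR-ARQ, while combinations of three packets need only $\log^*T+O(1)$ round trips.
4. At a fixed throughput $\rho$ below capacity and for fixed $r$, a delay of $r+o(1)$ round trips becomes possible at the sharp threshold $k\sim\rho\ln^{(r+1)}T/\ln(1/\epsilon)$ (Theorem 12).

Section II reviews earlier work, Section III gives the model, and Section IV collects the tools. The $\log^*$ law is proved in Section V. Section VI treats operation near capacity, and Section VII locates the thresholds. A numerical illustration and conclusions follow in Sections VIII and IX.

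## II. Related Work

Resequencing delay without coding is studied by Xia and Tse [2]. Joshi, Kochman and Wornell [3] relate throughput to the exponent of in-order delivery under block-wise feedback. Karzand et al. [4] analyze a code whose window covers all earlier packets, and Cohen et al. [5] adapt a sliding window to delayed feedback. Malak, Médard and Yeh [6] analyze ARQ with very short codes. We know of no earlier characterization of the optimal delay in terms of the degree.

Without feedback, sparse codes need logarithmic degree because every source packet must appear in some received transmission. This argument is familiar from LT codes [7]. Mazumdar, Chandar and Wornell [8, Thm. 7] use it to show that a reliable linear code of length $n$ and positive rate has a source symbol occurring in at least about $\ln n/(2\ln(1/\epsilon))$ code symbols. Asteris and Dimakis [9] obtain logarithmic degree through matchings and random coefficients, a method that we also use. Feedback is known to reduce the overhead and complexity of fountain codes [10], [11].

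The closest work in subject is [1], whose protocol uses the same redundancy factor in every round. Sending more copies after repeated failures goes back at least to Weldon [12]. The closest work in method is that of Lenzen and Wattenhofer [13] on parallel load balancing. There, as in the earlier hashing algorithms they cite, unfinished items receive an exponentially growing share of a fixed budget. They obtain $\log^*$ upper and lower bounds, and an upper bound of the form $\log^*n-\log^*l+O(1)$. Lemma 3 below is an erasure version of that idea.

Repetition wastes receptions, so that idea alone does not give the result near capacity. Section VI adds a construction in which ordinary source packets hold the intermediate values of an encoder. Their role resembles that of the punctured bits in the bounded-complexity codes of Pfister, Sason and Urbanke [14].

## III. System Model

Time is slotted. Each transmission is erased independently with fixed probability $\epsilon\in(0,1)$. Put
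$$p=1-\epsilon,\qquad \lambda=\ln(1/\epsilon).$$
The source packets $x_1,x_2,\dots$ are independent uniform vectors of a common length over $\mathbb F_q$. As in [1], the source is backlogged. The lower bounds hold for every $q$. Constructions that combine packets assume $q\ge T^2$.

Let $\mathcal F_t$ be generated by the erasures in slots up to $t$ and by a random seed shared with the receiver. In slot $t$, a *protocol* chooses:

- the total number $A(t)\ge A(t-1)$ of packets released by the source, with $A(0)=0$ and $\mathbb EA(t)<\infty$;
- a *support* $S_t\subseteq\{1,\dots,A(t)\}$, which is empty in an idle slot;
- a function of $(x_i)_{i\in S_t}$, one packet long, to transmit.

These choices must be $\mathcal F_{t-T}$-measurable. Thus they may depend on the feedback but not on packet contents, and the receiver can reconstruct them. A packet is *decoded* when only one value of it is consistent with the receptions.

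Let $a_i$ be the slot in which packet $i$ is released. Let $\tau_i$ be the first slot at whose end packets $1,\dots,i$ are all decoded, and put $\hat A(t)=\#\{i:\tau_i\le t\}$. The *throughput* and *mean in-order delay* are
$$
\liminf_{t\to\infty}\frac{\mathbb E\hat A(t)}t
\qquad\text{and}\qquad
D=\limsup_{t\to\infty}\frac{\mathbb E\sum_{i\le A(t)}(\tau_i-a_i)}{\mathbb EA(t)}.
$$
The one-way propagation time is omitted from $D$. The *efficiency* is the throughput divided by the capacity $p$. For a sender that never idles, this is the ratio of source packets to received packets used in [1].

A protocol has *degree $k$* if always $|S_t|\le k$. Its *mean degree* is $\limsup_t t^{-1}\sum_{s\le t}\mathbb E|S_s|$. It is *linear* if each transmission is an $\mathbb F_q$-linear combination of whole packets. It *uses generations of size $k$* if the stream is cut into consecutive groups of $k$ packets and each support lies in one group.

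Generations and sliding windows of size $k$ both have degree $k$. Degree measures dependence on source packets, so a precoded encoder can be fast and still have large degree.

Let $D^*(T,k,\rho)$ be the infimum of $D$ over protocols of degree $k$ and throughput at least $\rho$. For real $k\ge1$, define
$$\ell(T,k)=\min\{j\ge0:\ln^{(j)}T\le k\},$$
where $\ln^{(0)}T=T$. Then $\ell(T,1)=\log^*T$, and $\ell(T,k)$ is within 1 of $(\log^*T-\log^*k)^+$. Changing $k$ by a constant factor, or replacing it by $\min(k,\ln T)$, changes $\ell(T,k)$ by $O(1)$.

Fix $\beta\in(0,1/2)$. Constants depend only on $\epsilon$ unless stated otherwise, and $T$ is sufficiently large in terms of all fixed parameters. "With high probability" means with probability $1-O(T^{-2})$. We write $\Gamma=\lceil\sqrt T\ln T\rceil$.

## IV. Preliminaries

We use three standard inequalities [15]. Let $Z$ be a function of independent bits, and let $\Delta_s$ be its change when bit $s$ is flipped.

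- *Efron–Stein:* $\operatorname{Var}Z\le\frac14\sum_s\mathbb E\Delta_s^2$.
- *McDiarmid:* if there are $n$ bits and $|\Delta_s|\le1$, a deviation of $y$ from the mean in a given direction has probability at most $e^{-2y^2/n}$.
- *Chernoff:* a sum of independent indicators with mean at most $u/2$ exceeds $u$ with probability at most $e^{-u/6}$.

For a set $S$ of packets, let $N(S)$ be the set of received transmissions whose supports meet $S$. By Hall's theorem, a maximum matching of a finite packet set $B$ to received transmissions leaves $\max_{S\subseteq B}(|S|-|N(S)|)$ packets unmatched. We call this number the *deficiency* of $B$.

**Lemma 1.** *(a) Fix the seed, all erasures and a time. A set of deficiency at least $z$ is entirely decoded with probability at most $2^{-z}$.*

*(b) Consider linear equations in $n$ packets, with fixed supports and independent uniform coefficients. If the deficiency is zero, all $n$ packets are decoded with probability at least $1-n/q$.*

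*Proof.* (a) Take $S$ with $|N(S)|\le|S|-z$ and condition on the packets outside $S$. Let $Q\ge2$ be the size of the packet alphabet. The receptions take at most $Q^{|S|-z}$ values. Hence at most that many of the $Q^{|S|}$ values of $S$ can be identified.

(b) A matching selects a square submatrix whose determinant is a nonzero polynomial of degree $n$ in the coefficients. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q$. ∎

The next two lemmas concern *rounds* of predetermined lengths. The sender knows the outcome of each round before it starts the next. If a round is too short for its intended transmissions, the excess is dropped.

**Lemma 2.** *Let $M\le T$ and $j\le\ln^2T$. Given $M$ items, there are $j$ rounds with at most $M(1-\epsilon^j)/p+j\Gamma$ slots in total after which, with high probability, at most $M\epsilon^j+\Gamma$ items are missing.*

*Proof.* Give round $i$ a length of $\lfloor M\epsilon^{i-1}\rfloor+\Gamma$ slots and send each missing item once. Without the length limits, the number missing after round $i$ is binomial with mean $M\epsilon^i$. It exceeds this mean by $\Gamma$ with probability at most $e^{-2\ln^2T}$. Take a union bound over $i$. ∎

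**Lemma 3.** *Put $c_0=2(1+3/\lambda)$. Let $\sqrt T\le u\le T$ and $1\le m\le\ln T$, and suppose there are at most $u$ targets. There are $\ell(T,m)$ rounds with at most $c_0um$ slots in total, and an adaptive assignment of each slot to at most one target, such that with high probability every target gets an unerased slot.*

*Proof.* Let $J=\ell(T,m)$ and define
$$m_1=m,\qquad m_{j+1}=\min(e^{m_j},\ln T),\qquad u_j=2^{1-j}um/m_j.$$
Then $m_J=\ln T$. Round $j$ has $\lfloor u_j\rfloor\lceil3m_j/\lambda\rceil$ slots, and each remaining target is given $\lceil3m_j/\lambda\rceil$ of them. The lengths sum to at most $c_0um$.

Suppose at most $u_j$ targets remain before round $j<J$. They fail independently, and the expected number of failures is at most $u_je^{-3m_j}\le u_{j+1}/2$. Since $u_{j+1}\ge T^{1/3}$, more than $u_{j+1}$ fail with probability at most $e^{-T^{1/3}/6}$. In round $J$, the expected number of failures is at most $uT^{-3}\le T^{-2}$. ∎

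A *batch code* sends linear combinations of $L$ packets in $J$ rounds with $F$ slots in total. It *fails* if the received equations have rank less than $L$. Let $\phi$ be the probability of failure.

**Lemma 4.** *Suppose $T/(2\ln T)\le L\le T/\ln T$, $L\le F\le T$ and $\phi\le1/\ln T$. There is a protocol that uses only the batch code and uncoded transmissions, has throughput at least $L/(F+O(\phi T))$, and satisfies*
$$D\le(J-1)T+2JF+O(\phi JT\ln T).$$

*Proof.* Use frames of $F$ slots and let $g=\lceil T/F\rceil+1=O(\ln T)$. Release batch $b$ at the start of frame $b$, and place its round $j$ in frame $b+(j-1)g$. Each frame holds at most one round of each index, so the rounds fit. Since $(g-1)F\ge T$, feedback arrives in time.

If batch $b$ fails, pause the schedule just before frame $b+Jg$. Send each of its packets $\lceil2\ln T/\lambda\rceil$ times, wait $T$ slots, and repeat until all have arrived. A pause has expected length $O(T)$.

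Distinct batches use independent erasures and seeds. Their pause lengths, counted as zero on success, are therefore i.i.d. with mean $O(\phi T)$. The strong law and Fatou's lemma give the throughput.

Batch $b$ is delivered by the end of frame $b+(J-1)g$ unless one of batches $b-g+1,\dots,b$ fails. In every case it is delivered by the start of frame $b+Jg$. At most $Jg$ batches can cause pauses during this time. Its expected delay is thus at most
$$((J-1)g+1)F+g\phi\cdot gF+O(Jg\phi T).$$
At most $\lceil t/F\rceil$ batches are released by slot $t$, so $D$ is at most $1+O(\phi T/F)$ times this quantity. Finally, use $gF\le T+2F$. ∎

For $T^{-\beta}\le\delta<1$, call a batch code *$\delta$-good* if $L$ is in the range of Lemma 4 and
$$F\le(1+\tfrac34\delta)L/p,\qquad \phi\le1/T,\qquad J=O(\ln T).$$
Such a code gives efficiency at least $1-\delta$ and delay at most $(J+O(1))T$.

## V. Expected In-Order Delivery Delay

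### A. A Lower Bound for Every Protocol

Consider a protocol with mean degree at most $k$, where $k\ge1$, and throughput at least $\rho>0$. For the analysis, cut the stream into blocks of $L=\lfloor T/\ln T\rfloor$ packets.

Let $\alpha_b$ be the release slot of the first packet of block $b$. *Round $j$* of that block consists of the $T$ slots starting at $\alpha_b+(j-1)T$. Because of the feedback delay, all supports in a round are determined before it starts. Given the past, the erasures in the round are i.i.d.

Let $KL$ be the total number of occurrences of the block's packets in the supports of its first $\lfloor\ln T\rfloor$ rounds. Let $R$ be the number of those rounds at whose end the block is not entirely decoded.

**Lemma 5.** *Let $1\le\kappa\le\ln T$ and $1\le r\le\ln T$. Define $z_0=1$ and $z_j=2z_{j-1}e^{\lambda\kappa z_{j-1}}$. If $z_r\le T^{1/10}$, then, given the history before the block's first round,*
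$$\Pr\{K\le\kappa,\ R<r\}\le T^{-1/5}.$$

*Proof.* Call a transmission *light* if its support contains at most $\sqrt L$ packets of the block. Let $U_j$ be the set of packets of the block that occur in no received light transmission during rounds $1,\dots,j$. Thus $|U_0|=L$.

Condition on the history before round $j$. Suppose that $|U_{j-1}|\ge L/z_{j-1}$ and that the block has at most $\kappa L$ occurrences in round $j$. By convexity,
$$\mathbb E|U_j|\ge|U_{j-1}|\,\epsilon^{\kappa L/|U_{j-1}|}\ge2L/z_j.$$
Flipping the erasure of a light transmission changes $|U_j|$ by at most the number of block packets it contains. Efron–Stein gives $\operatorname{Var}|U_j|\le\kappa L^{3/2}/4$. Hence
$$\Pr\{|U_j|<L/z_j\}\le\frac{\kappa z_j^2}{4\sqrt L}\le T^{-3/10}\ln^2T.$$

Summing over rounds, the event that $K\le\kappa$ and $|U_r|<LT^{-1/10}$ has probability at most $T^{-3/10}\ln^3T$. When $K\le\kappa$, at most $\kappa\sqrt L$ transmissions in these rounds are not light. No earlier transmission involves the block. Outside the exceptional event, its deficiency after round $r$ is therefore at least $LT^{-1/10}-\kappa\sqrt L\ge\sqrt T$. Apply Lemma 1(a). ∎

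To check the hypothesis on $z_r$, put $C_1=\max(120,20\lambda)$ and $y_j=C_1\kappa z_j$. Then $y_j\le2y_{j-1}e^{y_{j-1}/20}\le e^{y_{j-1}/10}$. By induction, for any $0\le i<r$,
$$C_1\kappa z_i\le\ln^{(r-i)}T\quad\Longrightarrow\quad z_r\le T^{1/10}.\tag{1}$$

We now average over blocks. Let $n_t$ be the number of blocks with $\alpha_b\le t$. For a block statistic $X$, write
$$\overline{\mathbb E}X=\frac{\mathbb E\sum_{b\le n_t}X_b}{\mathbb En_t},$$
and define $\overline{\Pr}$ accordingly. In such averages we suppress terms that vanish as $t\to\infty$ with $T$ fixed.

Since $L\,\mathbb En_t\ge\mathbb EA(t)\ge(\rho-o(1))t$, the bound on the mean degree gives
$$\overline{\mathbb E}K\le k/\rho.\tag{2}$$
The event $\alpha_b\le t$ is determined before the first round of block $b$, so Lemma 5 also holds under $\overline{\Pr}$.

For $r\ge1$ with $\ln^{(r)}T>0$, take $\kappa=\ln^{(r)}T/C_1$. Lemma 5, (1) with $i=0$, and Markov's inequality give
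$$\overline{\Pr}\{R<r\}\le\frac{C_1k}{\rho\ln^{(r)}T}+T^{-1/5}.\tag{3}$$
If $\kappa<1$, the right side exceeds 1 and (3) is trivial.

Every packet $i$ in block $b+1$ has $\tau_i\ge\alpha_b+R_bT$ and $a_i\le\alpha_{b+2}$. Also, $\sum_{b\le n_t-2}(\alpha_{b+2}-\alpha_b)\le2t$. It follows that
$$\sum_{i\le A(t)}(\tau_i-a_i)\ge LT\sum_{b\le n_t}R_b-2LT\ln T-2Lt,$$
and hence
$$D\ge T\liminf_{t\to\infty}\overline{\mathbb E}R-2L/\rho.\tag{4}$$

For $1\le r<\ell(T,k)$ we have $\ln^{(r)}T>k$. Consecutive terms of this sequence differ by a factor of at least $e$, because $e^y\ge ey$. Thus the sum of $k/\ln^{(r)}T$ over these $r$ is less than 2. Summing (3) and substituting in (4) proves the lower bound.

**Theorem 6.** *There is $C=C(\epsilon)$ such that, for large $T$ and all $k\ge1$, every protocol with mean degree at most $k$ and throughput at least $\rho>0$ satisfies*
$$D\ge\bigl(\ell(T,k)-C/\rho\bigr)T.$$

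Two constructions match this bound at a fixed efficiency.

### B. Case 1: Uncoded Transmissions

Let $T^{-\beta}\le\delta<1$ and $L=\lfloor T/\ln T\rfloor$. Apply Lemma 2 with the least $j$ for which $\epsilon^j\le\delta/(4c_0)$. Since $j\Gamma=o(\delta L)$, with high probability at most $u=\delta L/(2c_0)$ packets are missing.

Treat these packets as targets in Lemma 3 with $m=1$, sending each one in its assigned slots. The total length is at most $L/p+j\Gamma+\delta L/2$. The code is $\delta$-good and has $j+\log^*T$ rounds. Therefore
$$D\le\Bigl(\frac{\ln(1/\delta)}{\lambda}+\log^*T+O(1)\Bigr)T.\tag{5}$$

### C. Case 2: Generations

Fix $\delta$ and suppose $k_0\le k\le\ln T$, where $k_0=k_0(\epsilon,\delta)$ is sufficiently large. Let $L$ be the largest multiple of $k$ not exceeding $T/\ln T$.

In the first round, encode each generation with a systematic Reed–Solomon code of length
$$\lceil(1+\delta/4)k/p\rceil\le(1+\delta/2)k/p.$$
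A generation fails with probability exponentially small in $k$, and so with probability at most $k^{-2}$. Generations fail independently. With high probability, the failed ones contain at most $u=2L/k^2$ packets.

Send those packets using Lemma 3 with $m=k$. This takes at most $2c_0L/k\le\delta L/4$ slots. The code is $\delta$-good and has $1+\ell(T,k)$ rounds.

For $k<k_0$ use Case 1, and for $k>\ln T$ use generations of size $\lfloor\ln T\rfloor$. Together with Theorem 6, the two cases give the delay law.

**Theorem 7.** *Fix $0<\rho<p$. For large $T$ and every integer $k\ge1$,*
$$D^*(T,k,\rho)=\bigl((\log^*T-\log^*k)^++O(1)\bigr)T,$$
*where the constant depends only on $\epsilon$ and $\rho$. The upper bound is attained with generations of size at most $k$ when $q\ge T^2$.*

## VI. Efficiency

The constant in Theorem 7 deteriorates near capacity, because all but one received copy of a target are wasted. We remove this waste by adding to each copy a different combination of other packets. We then show how to form these combinations with degree three.

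Put $d_0=\lceil120c_0\rceil$. Let $d$ be an integer with $d_0\le d\le\ln T$, and set $\sigma=6/d\le1/40$. A *probe* of a packet set $V$ is a sum $\sum_{i=1}^d\xi_ix_{v_i}$, where the indices $v_i\in V$ and coefficients $\xi_i\in\mathbb F_q$ are independent and uniform.

**Lemma 8.** *Let $V$ and $Y$ be disjoint packet sets. Suppose $|V|=n$ with $T^{3/4}\le n\le T/\ln T$, and $|Y|\le y$ for an integer $y\le\sigma n$. There is a code with $\ell(T,d)+O(1)$ rounds and*
$$F_0=\lceil(n+y+2\Gamma)/p\rceil$$
*slots that decodes $V\cup Y$ with probability at least $1-2n/q-O(T^{-2})$. Each transmission is a fresh probe of $V$ plus a multiple of at most one packet.*

*Proof.* Reserve rounds for Lemma 3 with $u=2\sigma n$ and $m=d/(120c_0)$. They use at most $n/10$ slots. All other slots form an initial round, in which only probes are sent. Write $N_1$ for neighborhoods among the receptions of this round.

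Following a standard way of pruning an expander, the sender chooses an inclusion-maximal set $B\subseteq V$ satisfying
$$|N_1(B)|\le|B|\le2\sigma n.$$
The empty set qualifies, so $B$ exists. If $|B|<\sigma n$, the targets are $B\cup Y$. Otherwise there are none. Each later slot carries a fresh probe plus an independent uniform multiple of its assigned target, if it has one.

With high probability, the initial round has at least $0.8n$ receptions and the whole code has at least $M=n+y+\Gamma$. Note that $M\le2n$. Condition on such an erasure pattern, and call the first $M$ received probes the *reference probes*. They are independent, and at least $0.8n$ of them belong to the initial round. With high probability they have two properties.

*(i) Every $S\subseteq V$ with $|S|\ge\sigma n$ is avoided by fewer than $n/2$ reference probes.* The probability of a violation is at most
$$2^n\,2^{2n}(1-\sigma)^{dn/2}\le(8e^{-3})^n.$$

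*(ii) For every $U\subseteq V$ with $|U|\le n/2$, fewer than $|U|+\Gamma$ reference probes have all their indices in $U$.* This is trivial for empty $U$. For size $s\ge1$, the probability of a violation is at most
$$\binom ns\binom M{s+\Gamma}\Bigl(\frac sn\Bigr)^{d(s+\Gamma)}\le\Bigl(2e^2(s/n)^{d-2}\Bigr)^{s+\Gamma}\le2^{-s-\Gamma}.$$

By (i), a set of size at least $\sigma n$ has more than $0.3n>2\sigma n$ neighbors in the initial round. Hence $|B|<\sigma n$. By Lemma 3 and a union bound, we may also assume that every target gets an unerased slot.

We verify Hall's condition for $S\subseteq V\cup Y$. Put $S_V=S\cap V$.

Suppose first that $|S_V|\ge\sigma n$, and let $U=V\setminus S_V$. Fewer than $|U|+\Gamma$ reference probes avoid $S_V$. This follows from (ii) if $|U|\le n/2$, and from (i) otherwise. Thus
$$|N(S)|\ge M-|U|-\Gamma=|S_V|+y\ge|S|.$$

Suppose instead that $|S_V|<\sigma n$, and let $S'=S_V\setminus B$. If $S'$ is nonempty, maximality of $B$ gives $|N_1(B\cup S')|>|B|+|S'|$. In all cases, therefore, $|N_1(S')|\ge|S'|$. Every member of $S\setminus S'$ is a target and has its own reception in a later round. Again $|N(S)|\ge|S|$.

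The indices and targets were chosen without reference to the coefficients, so Lemma 1(b) applies. ∎

### A. Case 1: $k>d_0$

Apply Lemma 8 with $d=\min(k-1,\lfloor\ln T\rfloor)$, $n=L=\lfloor T/\ln T\rfloor$ and $y=0$. The code has degree $k$, length $L/p+O(\Gamma)$, and $\ell(T,k)+O(1)$ rounds.

### B. Case 2: $3\le k\le d_0$

Take $d=d_0$. A probe is now too wide to send. We arrange instead that a single source packet equals a probe, up to a quantity known to the receiver.

Split a batch into a set $V$ of $n$ packets and $n'=dP$ further packets $w_{h,i}$, where $P=\lceil3n/p\rceil$, $1\le h\le P$ and $1\le i\le d$. Choose the largest $n$ for which $L=n+n'\le T/\ln T$. With $w_{h,0}=0$, define the *links*
$$g_{h,i}=w_{h,i}-w_{h,i-1}-\xi_{h,i}x_{v_{h,i}},\tag{6}$$
where the $v_{h,i}\in V$ and $\xi_{h,i}\in\mathbb F_q$ are independent and uniform. Each link has degree at most three.

Send the links using Lemma 2, with the least $j$ for which $n'\epsilon^j\le\sigma n/2$. This takes $j=O(1)$ rounds. Let $Y$ consist of the packets $w_{h,i}$ whose links $g_{h,i}$ are still missing. With high probability,
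$$|Y|\le y:=\lfloor n'\epsilon^j\rfloor+\Gamma\le\sigma n.$$

For at least $P-y\ge F_0$ values of $h$, all $d$ links have arrived. For each such $h$,
$$w_{h,d}-\sum_{i=1}^dg_{h,i}=\sum_{i=1}^d\xi_{h,i}x_{v_{h,i}}.$$
Sending $w_{h,d}$ is therefore equivalent to sending a probe. The usable values of $h$ depend only on erasures, so these probes are independent and uniform. We can now run Lemma 8 with transmissions of degree at most two.

Once $V\cup Y$ is decoded, (6) gives every remaining $w_{h,i}$ in order of increasing $i$. The total length is at most
$$\frac{n'(1-\epsilon^j)}p+j\Gamma+F_0=\frac Lp+O(\Gamma),$$
and there are $\log^*T+O(1)$ rounds.

In both cases $\phi\le1/T$ when $q\ge T^2$, and $\Gamma=o(T^{-\beta}L)$. Both codes are therefore $\delta$-good for all $\delta\ge T^{-\beta}$. Theorem 6 supplies the matching lower bound.

**Theorem 9.** *Fix $\beta<1/2$ and let $q\ge T^2$. For large $T$, every integer $k\ge3$ and every $T^{-\beta}\le\delta\le1/2$,*
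$$D^*\bigl(T,k,(1-\delta)p\bigr)=\bigl((\log^*T-\log^*k)^++O(1)\bigr)T,$$
*where the constant depends only on $\epsilon$. The upper bound is attained by a linear protocol.*

### C. Generations and Pairs

We next show that neither small generations nor linear combinations of two packets can give Theorem 9. Consider a protocol with efficiency at least $1-\delta$, where $T^{-\beta}\le\delta\le1/2$, of one of two types.

*Type G* uses generations of size $k\le1/\delta$, with arbitrary encoding functions. Let $\mu(t)$ be the number of receptions by slot $t$ that have nonempty support, counting at most $k$ for each generation.

*Type P* is linear of degree $k=2$. We may assume that all coefficients on a support are nonzero. View packets as vertices, and received transmissions with nonempty support as edges or loops. Let $\mu(t)$ be the size of a maximum matching between packets and receptions. Such a matching misses exactly one vertex of each tree component and no vertex of any other component. Here a loop or a double edge counts as a cycle.

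For either type, let the *waste* $W(t)$ be the number of unerased slots up to $t$ minus $\mu(t)$. It is nondecreasing. The first $\mu(t)+z$ packets have deficiency at least $z$, so Lemma 1(a) gives $\mathbb E\hat A(t)\le\mathbb E\mu(t)+1$. Consequently, for all large $t$,
$$\mathbb EW(t)\le\delta t.\tag{7}$$

Fix a slot $s$ and *mark* the next $T$ unreleased packets, namely $A(s)+1,\dots,A(s)+T$. Divide the slots after $s$ into rounds of length $T$. Let $\omega_j$ be the increase in $W$ during round $j$. Define $H_j$ at the end of round $j$ as follows.

- For type G, $H_j$ counts the wholly marked generations that have had fewer than $k$ receptions.
- For type P, $H_j$ counts the tree components that contain a marked packet.

In both cases $H_0\ge T/(2k)$. Given the seed and erasures, all marked packets are decoded after round $j$ with probability at most $2^{-H_j}$. For type G this is Lemma 1(a). For type P, the homogeneous equations of a tree have a solution that is nonzero at every vertex, so no packet in a tree is decoded.

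**Lemma 10.** *Let $c_1=\min(p,\epsilon^{8/p^2})$. Given the history before round $j$,*
$$\mathbb E[H_j+\omega_j]\ge c_1H_{j-1}.$$

*Proof.* For type G, consider a generation counted by $H_{j-1}$. Suppose it lacks $x\ge1$ receptions and gets $X$ in this round. It contributes at least 1 to $H_j+\omega_j$ unless $X=x$. Since $X$ is binomial, $\Pr\{X=x\}\le\max(p,\epsilon)\le1-c_1$.

For type P, let $h=H_{j-1}$, which we may assume is positive, and call these $h$ components the marked trees. First reveal the erasures of all edges of the round that meet no marked tree. Call the other tree components of the resulting graph *plain*. Each unrevealed edge meets at most one plain tree. Call an unrevealed edge *pendant* if it is the only unrevealed edge meeting some plain tree. Let $E$ be the number of unrevealed edges that are not pendant.

If all non-pendant edges at a marked tree are erased, its new component is a tree containing no other marked tree. By convexity,
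$$\mathbb EH_j\ge h\epsilon^{2E/h}.$$

Now add the received non-pendant edges, of which there are $pE$ on average. They increase $\mu$ by at most the number of trees they touch. A plain tree meeting $m\ge2$ unrevealed edges is touched with probability $1-\epsilon^m\le m(1-\epsilon^2)/2$. Adding the pendant edges afterwards cannot reduce the waste. Hence
$$\mathbb E\omega_j\ge pE-h-E(1-\epsilon^2)/2=Ep^2/2-h.$$
If $E\ge4h/p^2$, this is at least $h$. Otherwise the bound on $\mathbb EH_j$ is at least $c_1h$. ∎

Put $\zeta=k\delta$, and assume that $\zeta$ is below a sufficiently small constant. Let
$$r=\Bigl\lfloor\frac{\ln(1/\zeta)}{4\ln(1/c_1)}\Bigr\rfloor,\qquad h_*=\frac{\delta T}{2\sqrt\zeta}.$$
Then $c_1^{2r}H_0\ge h_*$ and $2r\Gamma\le h_*/4$.

One additional reception lowers $H_j$ by 0 or 1 and raises $\omega_j$ by 0 or 1. Lemma 10 and McDiarmid's inequality therefore show that, with high probability, $H_j\ge c_1H_{j-1}-\omega_j-\Gamma$ for all $j\le2r$. In that event,
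$$H_{2r}\ge\tfrac34h_*-\sum_{j\le2r}\omega_j.$$

Average over $s=0,rT,\dots,(I-1)rT$ for large $I$. Each slot belongs to at most two of the intervals $(s,s+2rT]$. By (7), the average of $\mathbb E\sum_{j\le2r}\omega_j$ is at most $3r\delta T$. Markov's inequality shows that the average probability of $H_{2r}<h_*/4$ is at most $12r\sqrt\zeta+o(1)$.

Let $X_s$ count the packets released after slot $s$ and delivered by slot $s+2rT$. Lemma 1(a) gives $\mathbb E(X_s-2rT)^+\le1$. Moreover, $X_s\ge T$ requires all marked packets to be decoded. The average of $\mathbb EX_s$ is thus at most
$$T+2rT\bigl(12r\sqrt\zeta+o(1)\bigr)+1\le prT/8,$$
where the last step uses that $\zeta$ is small and hence $r$ is large.

On average, at least $prT/4$ packets are released in $(s,s+rT]$. Those with delay less than $rT$ are counted by $X_s$. It follows that $D\ge rT/2$. Combining this with Theorem 6 and (5) proves the separation.

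**Theorem 11.** *Fix $\beta<1/2$, let $T$ be large, and let $T^{-\beta}\le\delta\le1/2$. Consider protocols with efficiency at least $1-\delta$ that either use generations of size $k$, or are linear of degree $k=2$. There is $c=c(\epsilon)>0$ such that, whenever $k\delta\le c$, each such protocol satisfies*
$$D\ge cT\ln\frac1{k\delta}.$$
*For fixed $k$, the optimal delay in either class is $\Theta\bigl((\ln(1/\delta)+\log^*T)\,T\bigr)$, with constants depending on $\epsilon$ and $k$.*

## VII. Coding Degree Selection

We now find the degree needed for a prescribed number of round trips. Fix $0<\rho<p$ and an integer $r\ge0$. Put $\Lambda=\ln^{(r+1)}T$, and suppose that $k=k(T)\ge1$ satisfies $\lambda k/\Lambda\to\theta\in[0,\infty]$.

### A. Case 1: $\theta>\rho$

By reducing $k$ we may assume that $\theta$ is finite. Fix $\rho'$ with $\rho<\rho'<\min(\theta,p)$, and choose a prime $s\sim k/\rho'$. For large $T$ we have $s>k$.

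Index a *group* of $ks$ packets by $\{1,\dots,k\}\times\mathbb Z_s$. For each $(a,b)\in\mathbb Z_s^2$, send a random linear combination of the $k$ packets $(i,ai+b)$. Each packet occurs in $s$ of these $s^2$ transmissions, and any two packets occur together in at most one. By Cauchy–Schwarz (Corrádi's bound), a set of $m$ packets meets at least
$$\nu_m=\frac{ms^2}{s+m-1}\ge s$$
transmissions.

Fix $\gamma>0$ with $\rho'<p-2\gamma$. Except with probability $e^{-2\gamma^2s^2}$, at least $(p-\gamma)s^2$ transmissions arrive. A set of size $m\ge s/\gamma$ misses at most $\gamma s^2$ transmissions. It then has at least $(p-2\gamma)s^2\ge ks$ received neighbors and satisfies Hall's condition.

For $m<s/\gamma$ we have $\nu_m\ge ms\gamma/(1+\gamma)$, so $m\ln s=o(\nu_m)$ uniformly. The probability that some set of such a size violates Hall's condition is at most
$$\sum_{1\le m<s/\gamma}(s^2)^m(s^2)^m\epsilon^{\nu_m-m}\le\epsilon^{(1-o(1))s}.$$
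By Lemma 1(b), a group fails with probability at most
$$(\ln^{(r)}T)^{-\theta/\rho'+o(1)}+ks/q\le\psi:=(\ln^{(r)}T)^{-1-\gamma'}$$
for some fixed $\gamma'\in(0,1)$.

Form a batch from as many groups as fit in $T/\ln T$ packets. If $r=0$, its failure probability is at most $L\psi\le T^{-\gamma'}$.

If $r\ge1$, then with high probability the failed groups contain at most $u=2L\psi$ packets. Apply Lemma 3 with $m=\ln^{(r)}T$. It sends these packets in $r$ further rounds and at most $c_0um=o(L)$ slots.

In either case, Lemma 4 gives throughput at least $\rho'-o(1)>\rho$ and delay at most $(r+o(1))T$.

### B. Case 2: $\theta<\rho$

Return to the notation of Section V-A. Fix $\gamma\in(0,1)$ and put $\kappa=(1-\gamma)\Lambda/\lambda$. We claim that, as $T\to\infty$,
$$\overline{\Pr}\{K\le\kappa,\ R\le r\}=o(1).\tag{8}$$

For $r\ge1$ we have $z_1=2(\ln^{(r)}T)^{1-\gamma}$, so $C_1\kappa z_1\le\ln^{(r)}T$. The claim follows from (1) with $i=1$ and Lemma 5, both applied to $r+1$ rounds.

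For $r=0$, fix the supports in the block's first round, and suppose they contain at most $\kappa L$ occurrences of its packets. Let $Z$ be the deficiency of the block after that round. Let $f(v)$ be the mean of $Z$ when the erasure probability is $v$.

Counting packets with no received neighbor gives $f(v)\ge Lv^\kappa$. At $\epsilon'=\epsilon^{1+\gamma}$, this yields
$$f(\epsilon')\ge LT^{-1+\gamma^2}\to\infty.$$
Erasing one more transmission raises $Z$ by 0 or 1. Differentiating the product measure therefore gives $f'(v)=\sum_s\mathbb E_v\Delta_s^2$, and Efron–Stein gives $\operatorname{Var}_vZ\le f'(v)/4$.

By the mean value theorem applied to $1/f$, some $v\in(\epsilon',\epsilon)$ satisfies
$$\frac{f'(v)}{f(v)^2}\le\frac1{(\epsilon-\epsilon')f(\epsilon')}=o(1).$$
At this $v$, Chebyshev's inequality gives $Z\ge f(\epsilon')/2$ with probability $1-o(1)$. Since $Z$ increases with the set of erasures, the same holds at $\epsilon$. These estimates are uniform over the supports, so Lemma 1(a) proves (8).

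By (2) and (8),
$$\overline{\Pr}\{R\le r\}\le\frac{\theta}{(1-\gamma)\rho}+o(1).$$
For $r\ge1$, (3) also gives $\overline{\Pr}\{R<r\}=o(1)$. Substituting in (4) and letting $\gamma\to0$ completes the second case.

**Theorem 12.** *Fix $0<\rho<p$ and an integer $r\ge0$. Let $q\ge T^2$, and suppose $k=k(T)\ge1$ satisfies $k\ln(1/\epsilon)/\ln^{(r+1)}T\to\theta\in[0,\infty]$.*

1. *If $\theta>\rho$, then $D^*(T,k,\rho)\le(r+o(1))T$.*
2. *If $\theta<\rho$, every protocol with mean degree at most $k$ and throughput at least $\rho$ has $D\ge(r+1-\theta/\rho-o(1))T$.*

*In particular, if $\theta>\rho$ and $k=o(\ln^{(r)}T)$, then $D^*(T,k,\rho)=(r+o(1))T$.*

For $r\ge1$, the lower bound in the last assertion is part 2 applied with $r-1$ in place of $r$.

## VIII. Numerical Results

The theorems are asymptotic, and their constants have not been optimized. The mechanism of Lemma 3 is nevertheless visible at small sizes. Suppose a missing packet is sent $m_j$ times in round $j$, without coding. Its expected number of transmissions is $\sum_jm_j\epsilon^{m_1+\dots+m_{j-1}}$. The table evaluates the resulting efficiency at $\epsilon=0.1$, for schedules that all leave a packet missing with probability $10^{-8}$.

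| Copies in each round | Rounds | Efficiency |
|---|---|---|
| 1, 1, 1, 1, 1, 1, 1, 1 (SR-ARQ) | 8 | 100% |
| 1, 1, 2, 4 | 4 | 99.2% |
| 1, 1, 6 | 3 | 95.8% |
| 1, 7 | 2 | 65.4% |

Here less than one percent of capacity halves the number of rounds. Repetition becomes expensive only when very few rounds are allowed.

## IX. Conclusion

For independent erasures, a backlogged source and reliable feedback with a long delay, limiting the degree to $k$ costs $(\log^*T-\log^*k)^++O(1)$ round trips at any fixed throughput below capacity. Generations suffice in that regime, provided the redundancy grows rapidly from round to round. Near capacity the choice of supports matters. Over a large field, combinations of three packets retain the $\log^*$ law down to gaps $T^{-\beta}$ with $\beta<1/2$. Generations of fixed size and linear combinations of two packets do not.

We have not treated smaller gaps, correlated erasures, or constructions over small fields. Near capacity, the lower bound for degree two covers only linear combinations of whole packets. We also make no claim that the set $B$ in Lemma 8 can be found efficiently.
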